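# Three Regressions per Turn: Optimal Coverage Guarantees for Policy Search by Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn language model agents can be trained by dynamic programming, with one pairwise regression at each turn. For the resulting algorithm, DPSDP, Yuan and Xie (2025) prove a suboptimality bound $O(H\sqrt{C^\star_{\mathcal S}C_{\mathcal A}\varepsilon})$. Here $\varepsilon$ is the regression error, $C^\star_{\mathcal S}$ is a worst-case state density ratio, and $C_{\mathcal A}$ is a worst-case action ratio over a whole policy class. We introduce VPSDP (**V**erified **P**olicy **S**earch by **D**ynamic **P**rogramming), which uses three regressions per turn. Its loss against every policy $\pi$ simultaneously is at most $11\sum_h\sqrt{C_h^\pi\varepsilon}$, where $C_h^\pi$ is the average state-action density ratio of $\pi$ alone. We also determine the minimax loss of deterministic backward procedures for every number of regressions per turn. One gives the rate $\varepsilon^{1/4}$, two give $\sqrt{\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)}$, three give $\sqrt\varepsilon$, and further regressions do not help. If $\varepsilon$ is unknown, three regressions lose the square root of an inverse Ackermann factor, and this is also tight.

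## 1 Introduction

Training language model agents over several turns, such as an actor that revises its answer after a critic's comments, is a reinforcement learning problem with an enormous action space. A common approach reduces it to supervised learning. One fits differences of $Q$-values on pairs of responses and asks how the fitting error $\varepsilon$ affects the final policy. Yuan and Xie (2025) do this backward over $H$ turns with KL regularization. Their main theorem states that, for a suitably tuned regularization strength,

$$\mathcal J(\pi^\star)-\mathcal J(\hat\pi)=O\Big(H\sqrt{C^\star_{\mathcal S}\,C_{\mathcal A}\,\varepsilon}\Big).\tag{1}$$

Two lines of work bear on this bound. The first replaces KL by $\chi^2$ regularization, which removes all-policy coverage in single-turn problems (Huang et al., 2024, 2025). The second refits on fresh samples for $T$ iterations (Gao et al., 2024a,b). In the multi-turn case it gives $O(H/\sqrt T+H\sqrt{C_sC_y\varepsilon})$, where $C_s$ and $C_y$ are worst-case state and action ratios against all iterates. Two limitations remain. **(1)** Fixed regularization, applied turn by turn, still pays the *product* of a state coefficient and an action coefficient. **(2)** The iterative bounds need a number of regressions polynomial in $1/\varepsilon$.

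The obstacle is that the right amount of regularization at a state depends on the regression error at that state. The learner knows only the average error, and a comparator may concentrate on the states where the error is large. We use the disagreement between two fits to decide where further verification is needed.

**Contribution.** We prove three results.

1. Three regressions per turn replace the product in (1) by one averaged, single-policy coefficient. There is no additive optimization error, and the algorithm needs no knowledge of coverage (Theorem 1).
2. We give matching upper and lower bounds for every number of regressions per turn. Three are necessary and sufficient for the optimal rate (Theorem 2).
3. We determine the price of not knowing $\varepsilon$ (Theorem 3).

The additional regressions use adaptively chosen data, so we assume an in-distribution error bound for each of them. The usual realizability argument supplies this bound for any data distribution (Section 3.3). Theorem 2 shows that a backward procedure cannot obtain our guarantee from the regression of DPSDP alone.

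## 2 Problem Setup and Preliminaries

**Markov Decision Process.** We consider a finite episodic MDP with turns $h=0,\dots,H-1$, rewards $r_h(s,a)\in[0,1]$ and arbitrary transitions. This includes the actor-critic conversation of Yuan and Xie (2025). For a policy $\pi$, let $\mathcal J(\pi)$ be its expected return, $Q_h^\pi$ and $V_h^\pi$ its value functions, and $A_h^\pi=Q_h^\pi-V_h^\pi$ its advantage. Its occupancies are $d_h^\pi(s)$ and $d_h^\pi(s,a)$. We write $d_h$ for the occupancy of the reference policy $\pi_{\rm ref}$.

Let $B$ bound $|Q_h^\pi(s,a)-Q_h^\pi(s,a')|$ over all $\pi,h,s,a,a'$. One can always take $B=H$.

**Coverage.** Let $W_h^\pi(s,a)=d_h^\pi(s,a)/d_h(s,a)$, and define

$$C_h^\pi=\mathbb E_{d_h^\pi}[W_h^\pi],\qquad C_{\mathcal S}^\pi=\max_{h,s}\frac{d_h^\pi(s)}{d_h(s)},\qquad \bar C_{\mathcal A}^\pi=\max_h\mathbb E_{d_h^\pi}\Big[\frac{\pi(a\mid s)}{\pi_{\rm ref}(a\mid s)}\Big].$$

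In (1), $C_{\mathcal S}^\star=C_{\mathcal S}^{\pi^\star}$, and $C_{\mathcal A}$ is the largest action ratio in a class containing $\pi^\star$ and $\hat\pi$. Therefore

$$C_h^{\pi^\star}\le C_{\mathcal S}^{\star}\,\bar C_{\mathcal A}^{\pi^\star}\le C^\star_{\mathcal S}\,C_{\mathcal A}.\tag{2}$$

The gap can be arbitrarily large. Suppose that $\pi^\star$ follows $\pi_{\rm ref}$, except that on a $1/M$ fraction of prompts it opens with a response of reference probability $1/M$. If the next state records the prompt and this response, then $C_h^{\pi^\star}\le2$ while $C^\star_{\mathcal S}C_{\mathcal A}\ge M^2$.

**Policy Search by Dynamic Programming.** PSDP (Bagnell et al., 2003) fixes $\hat\pi_{H-1},\dots,\hat\pi_0$ in that order. When it reaches turn $h$, the function $Q_h^{\hat\pi}$ is already determined. A *fit* at turn $h$ takes a distribution $\rho$ on triples $(s,a,a')$ and returns a function $f(s,a)$, whose error is

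$$\mathrm{err}_\rho(f)=\mathbb E_\rho\Big[\big(f(s,a)-f(s,a')-Q_h^{\hat\pi}(s,a)+Q_h^{\hat\pi}(s,a')\big)^2\Big].$$

DPSDP makes one fit per turn, with $s\sim d_h$, $a,a'\sim\pi_{\rm ref}(\cdot\mid s)$ and $f=\beta\log(\hat\pi/\pi_{\rm ref})$.

## 3 VPSDP: Verified Policy Search by Dynamic Programming

We first develop an ideal algorithm and state its guarantee. We then describe a version that needs only samples from $\pi_{\rm ref}$.

### 3.1 Algorithm Development

Fix a state $s$ and write $\mu=\pi_{\rm ref}(\cdot\mid s)$. All action distributions below live on the support of $\mu$. For a distribution $u$ and a function $g$, put

$$u[g]=\mathbb E_{a\sim u}\,g(a),\qquad \|g\|=\mu[g^2]^{1/2},\qquad \kappa(u)=\|u/\mu\|\ge1.$$

Each fitted function $f_t$ is centered so that $\mu[f_t]=0$, which does not change its error.

The first fit $f_1$ defines two families of candidate policies at $s$.

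- **Candidates indexed by error.** For $x>0$, let $\tau(x)$ solve $\|(f_1-\tau)_+\|=x$, and let $u^x\propto\mu\cdot(f_1-\tau(x))_+$. The solution is unique, because the left side decreases continuously and strictly from $\infty$ until it reaches $0$.
- **Candidates indexed by coverage.** For $k\ge1$, let $v_k$ maximize $v[f_1]$ subject to $\kappa(v)^2\le2^k$.

The second fit tests the first family with geometrically decreasing weights, and its disagreement with $f_1$ selects one member. If that member has weight $2^{-m}$, it is reliable against comparators with $\kappa^2>2^m$. The remaining comparators are handled by $v_1,\dots,v_m$.

The third fit chooses among these $m+1$ candidates. It samples each state in proportion to the length of its list. This costs only a constant factor, because large disagreements are rare.

> **Algorithm 1: VPSDP**
>
> **Input:** horizon $H$, reference policy $\pi_{\rm ref}$, error level $\varepsilon>0$. Set $x_j=2^j\sqrt\varepsilon$.
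>
> For $h=H-1,\dots,0$, perform the following steps. In every fit, $a'\sim\mu$ independently of $a$ given $s$.
>
> 1. Fit $f_1$ with $s\sim d_h$ and $a\sim\nu_1=\mu$.
> 2. Fit $f_2$ with $s\sim d_h$ and $a\sim\nu_2=\sum_{j\ge1}2^{-j}u^{x_j}$.
> 3. Let $m(s)=\min\{j\ge1:x_j\ge\|f_1-f_2\|\}$, and form the list $\mathcal V(s)=(u^{x_m},v_1,\dots,v_m)$.
> 4. Fit $f_3$ with $s$ drawn proportionally to $(m(s)+1)\,d_h(s)$ and $a\sim\nu_3$, the uniform mixture of $\mathcal V(s)$.
> 5. Let $\hat\pi_h(\cdot\mid s)$ maximize $v[f_3]$ over $v\in\mathcal V(s)$.
>
> **Output:** $\hat\pi$.

The algorithm uses neither a transition model nor state density ratios.

### 3.2 Algorithm Analysis

We use the in-distribution condition of Yuan and Xie (2025), once for each fit, and make no coverage assumption.

**Assumption 1 (In-distribution learning).** Every fit satisfies $\mathrm{err}_\rho(f)\le\varepsilon$ under its own training distribution $\rho$.

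Our guarantee controls the positive part of the advantage on reference data:

$$\Gamma_h=\Big(\mathbb E_{(s,a)\sim d_h}\big[(A_h^{\hat\pi}(s,a))_+^2\big]\Big)^{1/2}.$$

**Theorem 1.** *Under Assumption 1, VPSDP satisfies $\Gamma_h\le11\sqrt\varepsilon$ for all $h$. Consequently, for all policies $\pi$ simultaneously,*

$$\mathcal J(\pi)-\mathcal J(\hat\pi)\le11\sum_{h=0}^{H-1}\sqrt{C_h^\pi\,\varepsilon}.\tag{3}$$

*More generally, for every $M>0$,*

$$\mathcal J(\pi)-\mathcal J(\hat\pi)\le\sum_{h=0}^{H-1}\Big(11\sqrt{\varepsilon\,\mathbb E_{d_h^\pi}\big[W_h^\pi\,\mathbb I\{W_h^\pi\le M\}\big]}+B\,d_h^\pi(W_h^\pi>M)\Big).\tag{4}$$

By (2), the bound (3) implies (1). The bound (4) remains informative when part of the comparator's occupancy is not covered at all. The proof is in Appendix C.1.

### 3.3 Practical Algorithm

**Finite Response Pools.** Algorithm 1 uses expectations over all responses. To avoid them, draw a fresh pool of $N$ independent responses from $\pi_{\rm ref}(\cdot\mid s)$ whenever a state is visited, in training or deployment. Run the algorithm on the augmented state $\bar s=(s,\text{pool})$, with $\mu$ the empirical distribution of the pool. The fitted functions still take only $(s,a)$ as input.

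**Proposition 1.** *Under Assumption 1, the pooled algorithm satisfies $\Gamma_h\le11\sqrt\varepsilon+B/(2\sqrt N)$. In particular, for $N\ge B^2/(4\varepsilon)$, Theorem 1 holds with $12$ in place of $11$.*

The proof is in Appendix C.2. The deployed policy scores $N$ reference responses with three fitted functions and samples one response. If the fits take values in $[0,H]$ before centering, then $m=O(\log(2+H^2/\varepsilon))$. The state distribution in Step 4 can therefore be obtained by rejection sampling, with logarithmically many unlabeled draws per accepted state in expectation.

**Size of the Regression Error.** Suppose a finite class $\mathcal F$ of $[0,H]$-valued functions contains every $Q_h^\pi$ up to an additive function of the state. Label each of $n$ fresh triples by the difference of two rollout returns, and run least squares.

We use the following standard fact (see, e.g., Agarwal et al., 2022). If a finite class $\mathcal G$ contains the regression function, and labels and predictions lie in $[-H,H]$, then least squares has mean squared error $O(H^2\log(|\mathcal G|/\zeta)/n)$ with probability $1-\zeta$. This holds for *any* input distribution. A union bound over the $3H$ fits gives Assumption 1 with $\varepsilon=O(H^2\log(3H|\mathcal F|/\zeta)/n)$.

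## 4 Minimax Evaluation

### 4.1 Setup

An *$R$-fit backward procedure* is a deterministic algorithm that receives $\pi_{\rm ref}$, $C$, $\varepsilon$ and the entire MDP except its rewards. For $h=H-1,\dots,0$, it requests at most $R$ fits under arbitrary, adaptively chosen distributions. It then fixes a possibly stochastic Markov policy $\hat\pi_h$. The returned functions are its only information about the rewards.

Let $\mathsf{Loss}_R(H,C,\varepsilon)$ be the infimum over such procedures of the worst-case value of $\mathcal J(\pi)-\mathcal J(\hat\pi)$. The worst case ranges over instances with $B=1$, fits satisfying Assumption 1, and comparators with $\max_hC_h^\pi\le C$.

This describes guarantees of the form (1), which hold whenever the fits are accurate. Our lower bounds do not cover methods that inspect the regression class, revise a turn after fixing it, or promise good performance only on average over a random seed.

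### 4.2 Main Results

**Theorem 2.** *For all sufficiently small $\varepsilon$, all $H\ge2$ and all $4\le C\le\varepsilon^{-1/2}$,*

$$\mathsf{Loss}_R(H,C,\varepsilon)=\begin{cases}\Theta\big(H\sqrt C\,\varepsilon^{1/4}\big),&R=1,\\[4pt]\Theta\Big(H\sqrt{C\varepsilon\,\dfrac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}\Big),&R=2,\\[8pt]\Theta\big(H\sqrt{C\varepsilon}\big),&R\ge3.\end{cases}$$

*All constants are absolute, and the lower bounds hold with deterministic transitions.*

The proof is in Appendices C.3 and C.4. The first lower bound also holds for any number of fits per turn whose distributions are chosen nonadaptively. Thus no change of regularizer in DPSDP can yield (3) from its regression assumption alone.

### 4.3 Discussion

**Product vs. Joint Coverage.** With only the data distribution of DPSDP, applying the $\chi^2$ argument of Huang et al. (2024, 2025) at each state gives the bound $2H\sqrt{C_{\mathcal S}^\pi\bar C_{\mathcal A}^\pi\varepsilon}$ after tuning (Appendix C.3). So removing the maximum over policies from (1) takes one fit. Replacing the product by $C_h^\pi$ at the same rate takes three.

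**Known vs. Unknown Error.** VPSDP uses $\varepsilon$, as does the tuning behind (1). Suppose instead that we know only $B$ and a lower bound $\eta\le\varepsilon$. Let $\alpha$ be the inverse Ackermann function defined in Appendix B.

**Theorem 3.** *There is a three-fit backward procedure that uses only $B$ and $\eta$ as parameters, draws all training states from $d_h$, and satisfies*

$$\mathcal J(\pi)-\mathcal J(\hat\pi)\le\Big(11+2\sqrt{\alpha(B^2/\eta)+1}\Big)\sum_{h=0}^{H-1}\sqrt{C_h^\pi\,\varepsilon}\qquad\text{for all }\pi,$$

*whenever Assumption 1 holds with some $\varepsilon\ge\eta$.*

*Conversely, let $\eta$ be sufficiently small. For every three-fit procedure that is told $\eta$ but neither $\varepsilon$ nor $C$, there are an instance with $H=B=1$, a valid error level $\varepsilon\ge\eta$ and a policy $\pi$ such that*

$$\mathcal J(\pi)-\mathcal J(\hat\pi)=\Omega\Big(\sqrt{\alpha(1/\eta)\,C_0^\pi\,\varepsilon}\Big).$$

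The proof is in Appendix C.5. The extra factor is unbounded but very small: $\alpha(z)\le5$ whenever $z$ is at most a tower of $65536$ twos.

## 5 Conclusion and Future Research Direction

Three pairwise regressions per turn let backward dynamic programming compete with every policy at the optimal rate under its own average state-action coverage. Two regressions do not suffice.

Our results are theoretical, and we have not tested VPSDP on language models. Two questions remain open. The first is whether a similar guarantee follows from ranking accuracy alone, which would cover DPO with hard labels. The second is whether randomized procedures can improve the first two rates in expectation.

## References

- A. Agarwal, N. Jiang, S. Kakade, W. Sun. *Reinforcement Learning: Theory and Algorithms*. Monograph draft, 2022.
- N. Alon, B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
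- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- A. Barla, E. Nevali, L. Viano, V. Cevher. Provably avoiding over-optimization in Direct Preference Optimization without knowing the data distribution. arXiv:2602.06239, 2026.
- J. Chang et al. Dataset reset policy optimization for RLHF. arXiv:2404.08495, 2024.
- T. Coste, U. Anwar, R. Kirk, D. Krueger. Reward model ensembles help mitigate overoptimization. ICLR, 2024.
- Z. Gao et al. REBEL: Reinforcement learning via regressing relative rewards. arXiv:2404.16767, 2024a.
- Z. Gao et al. Regressing the relative future: Efficient policy optimization for multi-turn RLHF. arXiv:2410.04612, 2024b.
- A. Huang et al. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via $\chi^2$-preference optimization. arXiv:2407.13399, 2024.
- A. Huang et al. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.
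- A. Huang et al. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.
- G. Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.
- N. Peng, G. Gordon, K. Brantley. Policy as data: Replay-based policy dual averaging via advantage regression. arXiv:2610.04638, 2026.
- Y. Song et al. Hybrid RL: Using both offline and online data can make RL efficient. arXiv:2210.06718, 2022.
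- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- A. Yao. Space-time tradeoff for answering range queries. STOC, 1982.
- Y. Yuan, T. Xie. Reinforce LLM reasoning through multi-agent reflection. ICML, 2025. arXiv:2506.08379.

---

# Appendix

## A Related Work

**Single-Policy Coverage.** Joint state-action coefficients are standard in pessimistic offline RL and hybrid RL (Xie et al., 2021; Song et al., 2022; Chang et al., 2024). For single-turn alignment, Huang et al. (2024) obtain average single-policy coverage through $\chi^2$ regularization, and Barla et al. (2026) treat unknown data distributions.

Our candidates are $\chi^2$-regularized policies of the form used by Huang et al. (2025). That work proves a per-prompt $\sqrt{C\varepsilon}$ upper bound, with regularization tuned to the prompt's error and coverage. It also proves a matching lower bound for one fixed reward model. In our setting the local errors are unknown, and the comparator shifts the state distribution.

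**Iterated Regression.** REBEL and REFUEL (Gao et al., 2024a,b) are the closest reductions to pairwise regression. We borrow from REBEL the pairing of a candidate response with a reference response, and the resulting error decomposition. Their mirror-descent bounds contain a term of order $T^{-1/2}$, which Theorem 1 avoids with three fits per turn.

More recently, Peng et al. (2026) use a quadratic coverage coefficient in an iterative method, and Huang et al. (2026) study how policy updates preserve coverage. Kim et al. (2026) obtain two-round convergence for linear softmax bandits through optimal design. Our theorems assume no such structure.

**Policy Search with Resets.** Krishnamurthy et al. (2025) and Li (2026) study PSDP and related methods when the policy class lacks completeness. We retain an accurate regression step and determine what can be deduced from it.

**Adaptive Estimation.** Using disagreement between estimates to choose a scale is in the spirit of Lepski (1991) and of reward ensembles (Coste et al., 2024). The sparse grids behind Theorem 3 follow the hierarchy used for range queries by Yao (1982) and Alon and Schieber (1987). Lemma 5 is a standard rounding argument.

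## B Additional Notation

Fix a turn and a state. Let $q$ be $Q_h^{\hat\pi}(s,\cdot)$ centered under $\mu$, and put $\delta_t=f_t-q$ and $D=\|f_1-f_2\|$. Since $\mu[\delta_t]=0$, the error of fit $t$ conditional on $s$ is

$$e_t^2:=\mathbb E_{a\sim\nu_t,\,a'\sim\mu}\big(\delta_t(a)-\delta_t(a')\big)^2=\nu_t[\delta_t^2]+\|\delta_t\|^2.$$

The Cauchy–Schwarz and triangle inequalities give

$$|u[\delta_t]|\le\kappa(u)e_t,\qquad |u[\delta_t]|\le e_t/\sqrt p\ \text{ if }\nu_t\ge pu,\qquad D\le e_1+e_2.\tag{5}$$

Define $\gamma(y)=\|(q-y)_+\|$. This function is nonincreasing and $1$-Lipschitz, and $\Gamma_h^2=\mathbb E_{s\sim d_h}\gamma(\hat\pi[q])^2$.

The Ackermann functions on the positive integers are

$$\Lambda_1(j)=2j,\qquad\Lambda_{i+1}(1)=2,\qquad\Lambda_{i+1}(j+1)=\Lambda_i(\Lambda_{i+1}(j)).$$

Each is strictly increasing, and $\Lambda_{i+1}(j)\ge\Lambda_i(j)\ge2j$. We set $\alpha(z)=\min\{i\ge1:\Lambda_i(3)\ge z\}$.

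## C Theoretical Proofs

### C.1 Proof of Theorem 1

We start from the performance difference lemma.

**Lemma 1** (Kakade and Langford, 2002). *For any two policies, $\mathcal J(\pi)-\mathcal J(\hat\pi)=\sum_h\mathbb E_{d_h^\pi}[A_h^{\hat\pi}]$.*

By Cauchy–Schwarz,

$$\mathcal J(\pi)-\mathcal J(\hat\pi)\le\sum_h\sqrt{C_h^\pi}\;\Gamma_h.\tag{6}$$

Thus (3) follows from $\Gamma_h\le11\sqrt\varepsilon$. So does (4), by applying Cauchy–Schwarz on $\{W_h^\pi\le M\}$ and using $A_h^{\hat\pi}\le B$ elsewhere. To bound $\Gamma_h$ we need three facts about a single state, proved in Appendix C.6.

**Lemma 2.** *If $\xi\ge0$ and $u[q]-y\le\kappa(u)\xi$ for every distribution $u$, then $\gamma(y)\le\xi$.*

**Lemma 3.** *If $\|g-f_1\|\le x$, then $u^x[g]\ge\tau(x)$.*

**Lemma 4.** *Suppose $\nu_t$ is the uniform mixture of a list of $K$ distributions, and $\hat v$ maximizes $v[f_t]$ over the list. Then $\hat v[q]\ge v[q]-\sqrt{2K}\,e_t$ for every $v$ in the list.*

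**The list contains a good candidate.** Let $y=\max_{v\in\mathcal V(s)}v[q]$, and take any distribution $u$.

Suppose first that $\kappa(u)^2\le2^m$. Let $k\ge1$ be minimal with $\kappa(u)^2\le2^k$. Then $k\le m$, $\kappa(v_k)\le\sqrt2\,\kappa(u)$ and $v_k[f_1]\ge u[f_1]$. By (5),

$$u[q]-y\le u[q]-v_k[q]\le(1+\sqrt2)\,\kappa(u)e_1.$$

Suppose now that $\kappa(u)^2>2^m$. Since $D\le x_m$, Lemma 3 applies with $g=f_2$. Since also $\nu_2\ge2^{-m}u^{x_m}$,

$$y\ge u^{x_m}[f_2]-2^{m/2}e_2\ge\tau(x_m)-\kappa(u)e_2.$$

On the other hand,

$$u[q]\le\tau(x_m)+u\big[(f_1-\tau(x_m))_+\big]+\kappa(u)e_1\le\tau(x_m)+\kappa(u)(x_m+e_1).$$

Minimality of $m$ gives $x_m\le2\sqrt\varepsilon+2D\le2\sqrt\varepsilon+2e_1+2e_2$.

In both cases, $u[q]-y\le\kappa(u)(2\sqrt\varepsilon+3e_1+3e_2)$. Lemmas 2 and 4 now yield

$$\gamma(\hat\pi[q])\le2\sqrt\varepsilon+3e_1+3e_2+\sqrt{2(m+1)}\,e_3.\tag{7}$$

**The list is short on average.** Under $s\sim d_h$, we have $\mathbb Ee_1^2\le\varepsilon$ and $\mathbb Ee_2^2\le\varepsilon$, so $\mathbb ED^2\le4\varepsilon$. For $j\ge1$, Markov's inequality gives $\Pr(m>j)=\Pr(D>x_j)\le4^{1-j}$. Therefore

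$$Z:=\mathbb E[m+1]\le2+\sum_{j\ge1}4^{1-j}=\frac{10}3.$$

The third fit draws states from $(m+1)d_h/Z$, so Assumption 1 gives $\mathbb E_{d_h}[(m+1)e_3^2]\le Z\varepsilon$. Taking the $L_2(d_h)$ norm in (7),

$$\Gamma_h\le\big(8+\sqrt{20/3}\big)\sqrt\varepsilon\le11\sqrt\varepsilon.\qquad\blacksquare$$

### C.2 Proof of Proposition 1

The bound (7) and the averaging argument after it apply unchanged to augmented states. Write $\hat\pi_{\bar s}$ for the selected distribution and $\gamma_{\bar s}$ for the left side of (7). Then $\mathbb E\gamma_{\bar s}^2\le121\varepsilon$. The resulting Markov policy is $\hat\pi(\cdot\mid s)=\mathbb E[\hat\pi_{\bar s}\mid s]$.

Fix $s$, and shift $Q=Q_h^{\hat\pi}(s,\cdot)$ into $[-B/2,B/2]$. Let $u$ have density $w$ with respect to $\pi_{\rm ref}(\cdot\mid s)$. For a pool $a_1,\dots,a_N$, put $\bar w=N^{-1}\sum_iw(a_i)$. Let $u_{\bar s}$ give the $i$th draw the mass

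$$\frac1N\Big(\frac{w(a_i)}{\max\{\bar w,1\}}+(1-\bar w)_+\Big).$$

Relative to the empirical distribution, its density has mean $1$ and variance at most the empirical variance of $w$. Its empirical coefficient $\kappa_{\bar s}$ therefore satisfies $\mathbb E[\kappa_{\bar s}^2\mid s]\le1+\operatorname{Var}(w)=\kappa(u)^2$.

These masses are at $\ell_1$ distance $|\bar w-1|$ from the unbiased weights $w(a_i)/N$, and $\mathbb E|\bar w-1|\le\kappa(u)/\sqrt N$. Moreover, $u_{\bar s}[Q]-\hat\pi_{\bar s}[Q]\le\kappa_{\bar s}\gamma_{\bar s}$ by Cauchy–Schwarz. Averaging over pools gives

$$u[Q]-\hat\pi[Q]\le\kappa(u)\Big(\mathbb E[\gamma_{\bar s}^2\mid s]^{1/2}+\frac B{2\sqrt N}\Big).$$

Apply Lemma 2 and take the $L_2(d_h)$ norm. $\blacksquare$

### C.3 Proof of Theorem 2: Upper Bounds

Theorem 1 covers $R\ge3$. For the other cases it suffices, by (6), to bound $\Gamma_h$. Both procedures begin with Step 1 of Algorithm 1.

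**One fit.** Let $\hat\pi=\mu\cdot(f_1-\tau)_+/\beta$, with $\tau$ chosen to normalize it. Its density maximizes $w(f_1-\tau)-\beta w^2/2$ pointwise over $w\ge0$. Hence $\hat\pi$ maximizes $v[f_1]-\frac\beta2\kappa(v)^2$. For every $u$,

$$u[q]-\hat\pi[q]\le\tfrac\beta2\kappa(u)^2-\tfrac\beta2\kappa(\hat\pi)^2+\big(\kappa(u)+\kappa(\hat\pi)\big)e_1\le\beta\kappa(u)^2+e_1^2/\beta.\tag{8}$$

The left side is also at most $B$. Using $\min\{B,z\}\le\sqrt{Bz}$ and $\kappa(u)\ge1$, it is at most $\kappa(u)\sqrt{B(\beta+e_1^2/\beta)}$. With $\beta=\sqrt\varepsilon$, Lemma 2 gives $\Gamma_h^2\le2B\sqrt\varepsilon$.

Averaging (8) over $d_h^\pi$ instead bounds the total loss by $H(\beta\bar C^\pi_{\mathcal A}+C^\pi_{\mathcal S}\varepsilon/\beta)$. Optimizing $\beta$ proves the product bound in Section 4.3.

**Two fits.** Let $K\ge2$ be minimal with $K^K\ge B^2/\varepsilon$. List the candidates $u^x$ for $x=K^{j/2}\sqrt\varepsilon$, $j=1,\dots,K$. Make the second fit with $s\sim d_h$ and $\nu_2$ their uniform mixture, and select by $f_2$.

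If $e_1\le K^{K/2}\sqrt\varepsilon$, the smallest grid point $x\ge e_1$ satisfies $x\le\sqrt K(\sqrt\varepsilon+e_1)$. Lemma 3 with $g=q$ gives

$$\gamma(u^x[q])\le\gamma(\tau(x))\le x+e_1.$$

Otherwise every candidate $v$ has $\gamma(v[q])\le B<e_1$. Lemma 4 now gives

$$\Gamma_h\le\big(2\sqrt K+1+\sqrt{2K}\big)\sqrt\varepsilon.$$

For $B=1$ we have $K=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. $\blacksquare$

### C.4 Proof of Theorem 2: Lower Bounds

An adversary answers the requests and afterward chooses rewards for which all its answers are valid. Since the procedure is deterministic, it produces the same output on the resulting fixed instance. We may assume that it makes exactly $R$ requests per turn.

**Lemma 5.** *Let $\omega_1,\dots,\omega_k$ be finite measures on an $n$-element set $X$. If $\theta\in(0,1]$ and $\theta n\ge2(k+1)$, then some $Y\subseteq X$ has between $\theta n/2$ and $\theta n$ elements and satisfies $\omega_i(Y)\le\theta\,\omega_i(X)$ for all $i$.*

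**Construction.** Let $\mathcal X$ and $\mathcal Y$ be finite sets, large enough for every use of Lemma 5 below. We write $|\cdot|$ for the uniform probability measure on either set. The MDP consists of $\lfloor H/2\rfloor$ blocks of two turns, followed by a dummy turn if $H$ is odd.

- The first turn of a block has one state. Its actions are $\{\bot\}\cup\mathcal X$, and the action becomes the next state. The reference policy picks $\bot$ with probability $1/2$ and is otherwise uniform.
- At $\bot$ there is one action, with reward zero. At $x\in\mathcal X$ the actions are $\mathcal Y$, and the reference policy is uniform. All actions lead to the start of the next block.

The second-turn rewards are $(\varphi+3)/8$ and the answers are $(F_t+3)/8$, where $\varphi,F_t:\mathcal X\times\mathcal Y\to[-3,1]$. Let $\omega_t$ be the average of the $(s,a)$ and $(s,a')$ marginals of request $t$, restricted to $\mathcal X\times\mathcal Y$.

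At this turn, differences of $Q$-values equal differences of rewards. Answers and rewards differ by at most $1/2$, so $(a-b)^2\le2a^2+2b^2$ gives

$$\text{error of fit }t\ \le\ \omega_t(F_t\ne\varphi).\tag{9}$$

Call $(G,Y,g)$ a *witness* if, at every $x\in G\subseteq\mathcal X$, the mean of $\varphi(x,\cdot)$ over $Y\subseteq\mathcal Y$ exceeds its mean under $\hat\pi(\cdot\mid x)$ by at least $g$.

**Lemma 6.** *Given a witness, the block can be completed with $B=1$ and exact first-turn fits so that a comparator with coverage at most $C$ on both turns outperforms $\hat\pi$ in the block by at least*

$$\frac g8\min\Big\{1,\ \frac12\sqrt{C\,|G|\,|Y|}\Big\}.$$

Each block begins at a single state, so the losses add and the comparator's coverage does not accumulate. It remains to produce a witness in each block.

**Any number of fits.** Answer $F_t=0$ for all $t$. Once $\hat\pi$ is fixed, apply Lemma 5 with $\theta=\varepsilon$ to the measures $\omega_t(\mathcal X\times\cdot)$ and to the average of $\hat\pi(\cdot\mid x)$ over $x$. This gives a set $Y$ with $|Y|\ge\varepsilon/2$ and mass at most $\varepsilon$ under each measure.

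Set $\varphi=\mathbb I_{\mathcal X\times Y}$, which is valid by (9). By Markov's inequality, $G=\{x:\hat\pi(Y\mid x)\le1/2\}$ has $|G|\ge1/2$. The witness $(G,Y,1/2)$ gives a loss of $\Omega(\sqrt{C\varepsilon})$.

**One fit.** By Lemma 5, choose $Y$ with $\sqrt\varepsilon/2\le|Y|\le\sqrt\varepsilon$ and $\omega_1(\mathcal X\times Y)\le\sqrt\varepsilon$. Answer $F_1=\mathbb I_{\mathcal X\times Y}$, and let $T=\{x:\hat\pi(Y\mid x)>1/2\}$.

- If $|T|\le1/2$, set $\varphi=F_1$. Then $(\mathcal X\setminus T,Y,1/2)$ is a witness.
- Otherwise, Lemma 5 on $T$ with $\theta=\sqrt\varepsilon$ gives $G\subseteq T$ with $|G|\ge\sqrt\varepsilon/4$ and $\omega_1(G\times Y)\le\varepsilon$. Let $\varphi=-3$ on $G\times Y$ and $\varphi=F_1$ elsewhere. Then $(G,\mathcal Y\setminus Y,1)$ is a witness.

In both cases the measures of the two witness sets have product at least $\sqrt\varepsilon/8$. Since $C\sqrt\varepsilon\le1$, the loss is $\Omega(\sqrt C\,\varepsilon^{1/4})$. Lemma 5 handles several measures at once, so the same argument covers any number of nonadaptive requests.

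**Two fits.** Let $K$ be the largest integer with $K^{3(K+1)}\le1/\varepsilon$. Then $K=\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and $K\ge2$ for small $\varepsilon$. Put $b=K^3$, and take the size of $\mathcal Y$ divisible by $b^{K+1}$.

Order the actions by their $\omega_1$-mass. For $0\le k\le K+1$, let $Y_k$ be the lightest $b^{-k}$ fraction, so that $\omega_1(\mathcal X\times Y_k)\le b^{-k}$. For $k\le K$, the level $L_k=Y_k\setminus Y_{k+1}$ has $|L_k|\ge b^{-k}/2$. Answer $F_1=k/K$ on $\mathcal X\times L_k$, and $F_1=0$ on $\mathcal X\times Y_{K+1}$.

After the second request, fix $k\in\{1,\dots,K\}$ with $\omega_2(\mathcal X\times L_k)\le1/K$. Put $p=\varepsilon b^{k+1}/2\le1/2$. Lemma 5 gives $S\subseteq\mathcal X$ with

$$|S|\ge p/2,\qquad\omega_1(S\times Y_{k+1})\le\varepsilon/2,\qquad(\omega_1+\omega_2)(S\times L_k)\le2p/K.$$

Answer $F_2=0$ on $S\times Y_{k+1}$ and $F_2=F_1$ elsewhere. Let $T=\{x\in S:\hat\pi(L_k\mid x)>1/2\}$.

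- If $|T|\le|S|/2$, set $\varphi=F_2$. Both fits are valid by (9). On $S$, every action outside $L_k$ has $\varphi\le(k-1)/K$. Hence $(S\setminus T,L_k,1/(2K))$ is a witness, with $|S\setminus T|\,|L_k|\ge\varepsilon K^3/16$.
- Otherwise, apply Lemma 5 on $T$ with $\theta=\varepsilon K/(4p)\le1$. This gives $G\subseteq T$ with $|G|\ge\varepsilon K/32$ and $(\omega_1+\omega_2)(G\times L_k)\le\varepsilon/2$. Let $\varphi=-3$ on $G\times L_k$ and $\varphi=F_2$ elsewhere. The two errors are at most $\varepsilon$ and $\varepsilon/2$. On $G$, the mean of $\varphi$ under $\hat\pi$ is at most $-1$. Hence $(G,L_0,1)$ is a witness, with $|G|\,|L_0|\ge\varepsilon K/64$.

Since $C\varepsilon K^3\le\sqrt\varepsilon K^3\le1$, Lemma 6 gives a loss of at least $\sqrt{C\varepsilon K}/128$ in either case. $\blacksquare$

### C.5 Proof of Theorem 3

**Upper bound.** Put $\bar k=\max\{2,\lceil\log_2(B/\sqrt\eta)\rceil\}$ and $\bar\alpha=\alpha(\bar k)\le\alpha(B^2/\eta)$. Make the first fit as before. Let $\tilde v_k=v_{2k}$, so that $\kappa(\tilde v_k)\le2^k$, and let $g_k=\tilde v_k[f_1]$. Make the second fit with

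$$\nu_2=\sum_{i,j\ge1}2^{-i-j}\,\tilde v_{\min\{\Lambda_i(j),\,\bar k\}}.$$

Let $k^*$ maximize $\psi(k)=g_k-2^kD$ over $2\le k\le\bar k$. For $1\le i\le\bar\alpha$, let $j_i$ be maximal with $k_i:=\Lambda_i(j_i)\le k^*$. List the candidates $\tilde v_k$ with

$$k\in\{1,\dots,\bar\alpha+1\}\cup\{k^*,k_1,\dots,k_{\bar\alpha}\}.$$

Make the third fit with their uniform mixture, and select by $f_3$. All states are drawn from $d_h$.

Let $y$ be the best true value in the list, and take any $u$. If $\kappa(u)>2^{\bar k}$, then $u[q]-y\le B\le\kappa(u)\sqrt\eta$. Otherwise let $l\ge1$ be minimal with $\kappa(u)\le2^l$. Then $2^l\le2\kappa(u)$ and $u[q]\le g_l+2^le_1$. We claim that

$$y\ge\psi(l)-2^l(e_1+e_2).\tag{10}$$

If $l\le\bar\alpha+1$, this follows by using $\tilde v_l$. If $l\ge k^*$, it follows from $\tilde v_{k^*}[q]\ge g_{k^*}-2^le_1$ and $g_{k^*}\ge\psi(k^*)\ge\psi(l)$.

It remains to treat $\bar\alpha+1<l<k^*$. Since $k_1\ge k^*-1\ge l$, there is a largest $i\le\bar\alpha$ with $k_i\ge l$. If $i=\bar\alpha$, then $j_i\le3\le l$ by the definition of $\alpha$. If $i<\bar\alpha$, then

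$$\Lambda_i(k_{i+1})=\Lambda_{i+1}(j_{i+1}+1)>k^*,$$

so $j_i<k_{i+1}<l$. In both cases $\tilde v_{k_i}$ has weight at least $2^{-i-j_i}\ge4^{-l}$ in $\nu_2$.

Because $\kappa$ is convex, the function $r\mapsto\max\{v[f_1]:\kappa(v)\le r\}-rD$ is concave on $[1,\infty)$. As $l\le k_i\le k^*$, this gives $\psi(k_i)\ge\min\{\psi(l),\psi(k^*)\}=\psi(l)$. Therefore

$$\tilde v_{k_i}[q]\ge\tilde v_{k_i}[f_2]-2^le_2\ge\psi(k_i)-2^le_2\ge\psi(l)-2^le_2,$$

which proves (10).

By (10), (5) and Lemma 2, $\gamma(y)\le\sqrt\eta+6e_1+4e_2$. The list has at most $2\bar\alpha+2$ members. Lemma 4 gives $\Gamma_h\le(11+2\sqrt{\bar\alpha+1})\sqrt\varepsilon$, and (6) completes the upper bound.

**Lower bound.** Define $\Phi_0(l)=l+1$ and $\Phi_{k+1}(l)=\Phi_k^{(64^l)}(6l)$, where the superscript denotes iteration.

**Lemma 7.** *Let $\omega$ be a measure of mass at most $1$ on the nonnegative integers, and let $l_0\ge1$ and $k\ge0$. There are integers $l_0<l_1<\dots<l_k<z\le\Phi_k(l_0)$ such that*

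$$l_{i+1}\ge6l_i\quad\text{and}\quad\omega([l_{i+1},z))\le64^{-l_i}\qquad(0\le i<k).$$

*Moreover, $64^{\Phi_{K+1}(K)}\le\Lambda_{3K+4}(3)$ for $K\ge4$.*

Let $K=\lfloor(\alpha(1/\eta)-5)/3\rfloor$, which is at least $4$ for small $\eta$. Put $n=\Phi_{K+1}(K)$, so that $64^{-n}\ge\eta$. Take one state with $2^n$ actions and a uniform reference policy. We use the scaling of Appendix C.4, so (9) holds.

Let $Y_k$ be the $\omega_1$-lightest $2^{-k}$ fraction of the actions, and let $L_k=Y_k\setminus Y_{k+1}$. For $z\le n$, let $\varphi_z$ equal $1-4^{-k}$ on $L_k$ for $k<z$, and zero on $Y_z$. The adversary answers as follows.

1. Answer $F_1=\varphi_n$.
2. Apply Lemma 7 to the masses $\omega_2(L_j)$, with $l_0=K$ and $k=K+1$. Answer $F_2=\varphi_z$.
3. Choose $i\in\{1,\dots,K\}$ such that $U=Y_{l_i}\setminus Y_{l_{i+1}}$ has $\omega_3(U)\le1/K$. Write $l=l_i$ and $l'=l_{i+1}$, and answer $F_3=\varphi_{l'}$.

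If $\hat\pi(U)\le1/2$, set $\varphi=F_3$. The three errors are at most $\omega_1(Y_{l'})$, $\omega_2(Y_{l'}\setminus Y_z)$ and $0$. Hence $\varepsilon=64^{-l}\ge\eta$ is valid. Outside $U$ we have $\varphi\le1-4^{1-l}$, so $\hat\pi[\varphi]\le1-2\cdot4^{-l}$. The uniform policy on $L_l$ has coverage $2^{l+1}$ and outperforms $\hat\pi$ by at least $4^{-l}/8$.

If $\hat\pi(U)>1/2$, let $\varphi=-3$ on $U$ and $\varphi=F_3$ elsewhere. The three errors are at most $2^{-l}$, $64^{-l_{i-1}}$ and $1/K$. Hence $\varepsilon=1/K\ge\eta$ is valid. The uniform policy on $L_0$ has coverage $2$ and outperforms $\hat\pi$ by at least $1/8$.

In both cases the squared loss is at least $K\,C_0^\pi\varepsilon/128$, and $K=\Omega(\alpha(1/\eta))$. $\blacksquare$

### C.6 Proofs for Supporting Lemmas

**Proof of Lemmas 2 and 3.** For a function $f$ and a number $y$ with $Z=\mu[(f-y)_+]>0$, let $u=\mu\cdot(f-y)_+/Z$. Then

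$$u[f]-y=\frac{\|(f-y)_+\|^2}{Z}=\kappa(u)\,\|(f-y)_+\|.$$

Taking $f=q$ proves Lemma 2, the case $Z=0$ being trivial. Taking $f=f_1$ and $y=\tau(x)$ gives

$$u^x[g]\ge\tau(x)+\kappa(u^x)\big(x-\|g-f_1\|\big),$$

which proves Lemma 3. $\square$

**Proof of Lemma 4.** Jensen's inequality gives $\sum_vv[\delta_t]^2\le K\nu_t[\delta_t^2]\le Ke_t^2$, where the sum runs over the list. For $v\ne\hat v$,

$$v[q]-\hat v[q]\le|v[\delta_t]|+|\hat v[\delta_t]|\le\sqrt{2K}\,e_t.\qquad\square$$

**Proof of Lemma 5.** Consider the vectors $y\in[0,1]^X$ with $\sum_xy_x=\theta n$ and $\sum_xy_x\omega_i(x)=\theta\,\omega_i(X)$ for all $i$. This polytope contains the constant vector $\theta$. A vertex has at most $k+1$ fractional coordinates, since otherwise it could move in both directions along a line. Let $Y$ consist of the coordinates equal to $1$ at a vertex. $\square$

**Proof of Lemma 6.** Give each first-turn action the reward $1/2$ minus the expected reward of $\hat\pi$ at the resulting state. All rewards in the block lie in $[0,1/2]$, so $B=1$ is valid. All first-turn actions have the same value of $Q^{\hat\pi}$, so the zero function is an exact fit. The learner earns exactly $1/2$ in expectation in the block, whatever it does at the first turn.

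Put $\theta=\min\{1,\frac12\sqrt{C|G||Y|}\}$. With probability $\theta$, the comparator moves to a uniform state in $G$ and plays uniformly on $Y$. Otherwise it moves to $\bot$. It earns at least $1/2+\theta g/8$. On each turn its coverage is at most

$$2(1-\theta)^2+\frac{2\theta^2}{|G||Y|}\le2+\frac C2\le C.\qquad\square$$

**Proof of Lemma 7.** We use induction on $k$. For $k=0$, take $z=l_0+1$. To pass from $k$ to $k+1$, consider the disjoint intervals

$$\big[\Phi_k^{(j)}(6l_0),\ \Phi_k^{(j+1)}(6l_0)\big),\qquad0\le j<64^{l_0}.$$

One of them, say $[l_1,\Phi_k(l_1))$, has mass at most $64^{-l_0}$. Apply the induction hypothesis starting from $l_1$. The resulting $z$ satisfies $z\le\Phi_k(l_1)\le\Phi_{k+1}(l_0)$, which proves the first claim.

The growth bound uses three facts.

- $\Lambda_i^{(m)}(x)\le\Lambda_i^{(m)}(\Lambda_{i+1}(x))=\Lambda_{i+1}(m+x)$.
- $64^l+6l\le\Lambda_5(l-1)$ for $l\ge4$. This holds at $l=4$, and $\Lambda_5(l)\ge2^{\Lambda_5(l-1)}$ gives the induction step.
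- $\Lambda_i(j)\le\Lambda_i(\Lambda_{i+1}(j-2))=\Lambda_{i+1}(j-1)$ for $j\ge4$.

If $\Phi_k\le\Lambda_i$ on $[4,\infty)$ with $i\ge3$, the first two facts give, for $l\ge4$,

$$\Phi_{k+1}(l)\le\Lambda_{i+1}(64^l+6l)\le\Lambda_{i+1}(\Lambda_{i+2}(l-1))=\Lambda_{i+2}(l).$$

Hence $\Phi_k\le\Lambda_{2k+3}$ on $[4,\infty)$. Finally,

$$64^{\Phi_{K+1}(K)}\le\Lambda_{2K+5}(\Lambda_{2K+6}(K))=\Lambda_{2K+6}(K+1)\le\Lambda_{3K+4}(3),$$

where the last step applies the third fact $K-2$ times. $\square$
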